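# Outer approximation with revisions for minimum-norm solutions of monotone variational inequalities without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a solvable variational inequality in a real Hilbert space. The operator is maximal monotone and everywhere defined, and the feasible set is given by finitely many continuous quasiconvex inequalities. We give an explicit method that builds a list of approximations and may revise earlier entries. Without any Lipschitz condition, boundedness on bounded sets or constraint qualification, each entry is revised finitely often, and the final entries converge strongly to the minimum-norm solution. For one fixed choice of parameters, the sequence of all outputs also converges strongly to this solution whenever the feasible set has an interior point, a Lagrange multiplier exists at that solution, or a Hölder error bound of unknown exponent holds.

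For Lipschitz operators, the entry with regularization parameter $\varepsilon$ is revised at most $\exp(O(\varepsilon^{-1}\ln(2/\varepsilon)))$ times, however degenerate the constraints are. Up to the logarithm in the exponent, no deterministic local-oracle method finds $\varepsilon$-solutions in $\ell_2$ with fewer revisions, even for skew linear operators and one smooth convex constraint.

**Mathematics Subject Classification:** 47H05; 47J20; 47J25; 65K15; 90C25

**Keywords:** Variational inequalities; Sublevel sets; Outer approximation; Minimum-norm solution; Constraint qualification

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given $F:H\to 2^H$ and a nonempty closed convex set $C$, the variational inequality (VI) asks for $x\in C$ and $x^*\in Fx$ such that

$$\langle x^*,q-x\rangle\ge 0\qquad\forall q\in C. \tag{1}$$

We write $VI(C,F)$ for the set of such $x$. Our feasible set is

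$$C=\bigcap_{i=1}^k C^i,\qquad C^i=\{x\in H: c_i(x)\le 0\}. \tag{2}$$

The extragradient method [15] and its relatives project onto $C$, which for (2) can rarely be done in closed form. Fukushima [9] replaced $C$ by a half-space obtained by linearization. Censor et al. [7] and He et al. [11] carried this idea over to extragradient schemes. Uzor et al. [24] combined it with a projection and contraction step:

$$\begin{cases} w_n=(1-\alpha_n)\big(x_n+\sigma_n(x_n-x_{n-1})\big),\\ y_n=P_{C_n}(w_n-\gamma_nFw_n),\\ x_{n+1}=w_n-\ell\psi_n\big(w_n-y_n-\gamma_n(Fw_n-Fy_n)\big).\end{cases} \tag{3}$$

Here $C_n$ is defined by the constraints linearized at $w_n$, and $\gamma_n,\psi_n$ are self-adaptive. Their main result [24, Theorem 4.9] states that (3) converges strongly to the minimum-norm solution. It requires $F$ to be monotone and Lipschitz, the $c_i$ to be convex with Lipschitz gradients, and

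$$\|Fz\|\le K\,\operatorname{dist}\big(0,\operatorname{conv}\{c_i'(z):c_i(z)=0\}\big)\qquad\forall z\in\operatorname{bd}C. \tag{4}$$

The step-size rule has to be tuned to $K$.

Other work weakens these hypotheses.

- Bello Cruz and Iusem [2] obtain weak convergence of averages under Slater's condition.
- Díaz Millán [8] obtains strong convergence for set-valued operators, given a Slater point and an oracle for the Minty gap.
- Tatarenko and Hacker [23] prove mean-square convergence to the minimum-norm solution for continuous monotone operators on a box in $\mathbb R^d$, under a linear error bound.
- Peypouquet et al. [21] treat Tikhonov–penalty dynamics under a condition that ties the parameters to the growth of the penalty. The condition can be checked under Hölder growth.

The complexity results in [4, 26] concern the gap and the constraint violation, rather than the minimum-norm solution.

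**Remark 1.1** The convergence theorems above all assume some regularity of the constraints. Even the existence of a multiplier excludes simple problems. In Example 5.1, the only Karush–Kuhn–Tucker (KKT) point is not the minimum-norm solution.

We assume only that $F$ is maximal monotone and everywhere defined, that the $c_i$ are continuous and quasiconvex, and that a solution exists. Our method stores one approximation for each regularization parameter $\varepsilon_j$. It replaces this approximation if later evidence shows that it is too far from $C$. We prove the following.

1. With no further assumption, each approximation is replaced finitely often, and the final ones converge strongly to the minimum-norm solution $p$ (Theorem 4.6). The bound on the number of replacements depends on the constraints only through $p$.
2. The whole output sequence converges strongly to $p$ if $C$ has an interior point, if a multiplier exists at $p$, or if a Hölder error bound holds (Corollary 4.7). One parameter choice serves all these cases, and it covers every problem admitted in [24].
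3. For Lipschitz $F$, the number of replacements is at most $\exp(O(\varepsilon_j^{-1}\ln(2/\varepsilon_j)))$. Every deterministic local method for finding $\varepsilon$-solutions gives at least $2^{1/(2\varepsilon)-1}$ different answers on some problem that satisfies the hypotheses of [24] other than (4) (Theorem 5.2).

Several ingredients are classical. Regularization on converging sets is due to Mosco [18]. Our inner loop uses Polyak's switching steps [22], Bruck's averaging [6], and normalized steps as in quasiconvex minimization [12]. For explicit schemes for unconstrained monotone equations, see [20]. Our feasibility test adapts finitely convergent feasibility methods [14].

Computation with revisable answers goes back to Gold [10], and bounds on the number of revisions in analysis are studied in [13]. We use Hilbert's matrix as it is used for the triangular truncation in [16]. The lower bound uses a resisting oracle [19]; a related fixed-horizon obstruction for bilevel optimization appears in [25].

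Section 2 collects the tools, Section 3 states the method, and Section 4 analyzes it. Section 5 contains an example and the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $d(x,D)$ for the distance from $x$ to $D$. A function is *quasiconvex* if its sublevel sets are convex. If it is also continuous, these sets are weakly closed.

**Definition 2.1** Let $f$ be continuous and quasiconvex, with $\{f\le0\}\neq\emptyset$, and let $f(u)>0$. A *normal* of $f$ at $u$ is a unit vector $e$ such that $\langle e,w-u\rangle\le0$ whenever $f(w)<f(u)$.

A normal exists by the separation theorem. For convex $f$, every normalized subgradient is a normal. For a maximum of functions, one may take a normal of a function attaining the maximum. Choosing $w=s+re$ shows that

$$B(s,r)\subset\{f<f(u)\}\quad\Longrightarrow\quad\langle e,u-s\rangle\ge r. \tag{5}$$

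**Lemma 2.2** [1] *Let $F:H\to2^H$ be maximal monotone with nonempty values, and let $D$ be nonempty, closed and convex. Then:*

(i) *$F$ is bounded on a neighborhood of each point.*

(ii) *$x\in VI(D,F)$ if and only if $x\in D$ and $\langle q^*,x-q\rangle\le0$ for all $q\in D$ and $q^*\in Fq$. In particular, $VI(D,F)$ is closed and convex.*

(iii) *For every $\varepsilon>0$, the set $VI(D,F+\varepsilon I)$ is a singleton.*

The next estimate is standard; compare [5].

**Lemma 2.3** *Let $G$ be monotone, with nonempty values of norm at most $M$ on $B(p,r)$. Then, for every $u\in H$ and $g\in Gu$,*

$$r\|g\|\le\langle g,u-p\rangle+M(\|u-p\|+r).$$

*Proof* The claim is trivial if $g=0$. Otherwise put $w=p+rg/\|g\|$ and take $w^*\in Gw$. Then
$$\langle g,u-p\rangle-r\|g\|=\langle g,u-w\rangle\ge\langle w^*,u-w\rangle\ge-M(\|u-p\|+r).\qquad\square$$

**Lemma 2.4** (Hilbert's inequality [17]) *For vectors $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$ in a Hilbert space,*

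$$\Big|\sum_{s\ne l}\frac{\langle\xi_s,\eta_l\rangle}{s-l}\Big|\le\pi\Big(\sum_s\|\xi_s\|^2\Big)^{1/2}\Big(\sum_l\|\eta_l\|^2\Big)^{1/2}.$$

This vector form follows from the scalar form by taking coordinates and applying the Cauchy–Schwarz inequality.

## 3 Proposed method

**Assumption A**

- (A1) $F:H\to2^H$ is maximal monotone and has nonempty values.
- (A2) $S:=VI(C,F)\ne\emptyset$.
- (A3) Each $c_i:H\to\mathbb R$ is continuous and quasiconvex.

Condition (A1) holds for every single-valued monotone hemicontinuous $F:H\to H$.

Put $c=\max_ic_i$ and $C_t=\{c\le t\}$. For each $f\in\{c,c_1,\dots,c_k\}$, fix a selection of normals $e_f(u)$. The method uses only values of these functions, these normals, and one element of $Fu$ at each point where $F$ is called.

**Assumption B**

- (B1) $0<\varepsilon_j\le1$, $\varepsilon_j\to0$, and $0<\tau_j\le\varepsilon_j^2$.
- (B2) $\theta_m>0$, $\sum_{m\ge0}\theta_m=\infty$, and $\sum_{m\ge0}\theta_m^2\le1$.

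We write $\Theta_N=\sum_{m<N}\theta_m$. An admissible choice is

$$\varepsilon_j=2^{-j},\qquad\tau_j=2^{-2j^2},\qquad\theta_m=\tfrac12(m+1)^{-2/3}. \tag{6}$$

The method calls two procedures. The first solves a regularized problem on the outer approximation $C_t$.

**Procedure** $\mathsf R(\varepsilon,t,\eta)$, for $\varepsilon,\eta\in(0,1]$ and $t>0$. Set $u_0=0$. For $m=0,1,\dots$, do the following.

- If $c(u_m)>t$, put $e_m=e_c(u_m)$ and choose $a_m\ge0$ such that $C_t\subset\{w:\langle e_m,w-u_m\rangle\le-a_m\}$. Set
$$\gamma_m=0,\qquad u_{m+1}=u_m-\max\{a_m,\theta_m\}e_m.$$
- If $c(u_m)\le t$, take $g_m\in Fu_m+\varepsilon u_m$ and set
$$\gamma_m=\frac{\theta_m}{\max\{1,\|g_m\|\}},\qquad u_{m+1}=u_m-\gamma_mg_m.$$
- Put $\Gamma=\sum_{l\le m}\gamma_l$. If $\Gamma>0$, put $z=\Gamma^{-1}\sum_{l\le m}\gamma_lu_l$, and return $z$ if $\varepsilon\eta^2\Gamma\ge2(1+\|z\|^2)$.

The second procedure looks for evidence that $z$ is far from $\{f\le0\}$.

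**Procedure** $\mathsf T(f,z,\rho,N)$. Set $v_0=z$. For $m=0,\dots,N-1$, do the following.

- If $f(v_m)\le0$, stop: the test is *passed*.
- Otherwise set $v_{m+1}=v_m-\rho\theta_me_f(v_m)$.
- If $\|v_{m+1}-z\|>3\rho$, stop: the test *fails with value* $\lambda=\frac12\min_{l\le m}f(v_l)>0$.

The test is also passed if the loop ends without failure.

**Algorithm 3.1**

*Step 0.* Set $n=1$. Each level $j\ge1$ starts with tolerance $t_j=\tau_j$ and no stored point.

*Step 1.* Let $j$ be the smallest level that either has no stored point, or has a stored point $z_j$ that fails $\mathsf T(c,z_j,\varepsilon_j^2,n)$. In the second case, replace $t_j$ by $\min\{t_j,\lambda\}$, where $\lambda$ is the value of the failure.

*Step 2.* Compute the candidate $z=\mathsf R(\varepsilon_j,t_j,\tau_j/4)$.

*Step 3.* Let $N$ be the least integer with $\Theta_N\ge j(1+\|z\|)$. Run $\mathsf T(c_i,z,\tau_j,N)$ for $i=1,\dots,k$. If one of these tests fails with value $\lambda$, replace $t_j$ by $\min\{t_j,\lambda\}$ and return to Step 2.

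*Step 4.* Store $z_j:=z$, discarding any earlier point of level $j$. Output $x_n:=z$ and put $j_n:=j$. Increase $n$ by one and return to Step 1.

**Remark 3.2**

(i) Every update is in closed form, and no constant of the problem is needed.

(ii) The choice $a_m=0$ is always allowed in $\mathsf R$. If $c$ is convex and $e_m=\zeta_m/\|\zeta_m\|$ with $\zeta_m\in\partial c(u_m)$, one may take $a_m=(c(u_m)-t)/\|\zeta_m\|$. The step is then the projection onto the linearized constraint, lengthened to $\theta_m$ if it is shorter.

(iii) The tests in Step 1 can be resumed instead of restarted, and they do not evaluate $F$.

## 4 Convergence analysis

Assumptions A and B are in force throughout this section. Let $p=P_S(0)$, and fix $p^*\in Fp$ satisfying (1) at $p$.

By Lemma 2.2(i), there are $r_0,M_0>0$ such that $F$ is bounded by $M_0$ on $B(p,r_0)$. For $\varepsilon\le1$, the operator $F+\varepsilon I$ is bounded there by $M_1=M_0+\|p\|+r_0$.

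The letter $\kappa$ denotes constants that depend only on $r_0$ and on upper bounds for $M_0$ and $\|p\|$. In the *Lipschitz case*, $F$ is single-valued and $\mathcal J$-Lipschitz. We then take $r_0=1$ and $M_0=\|Fp\|+\mathcal J$, so that $\kappa$ depends only on upper bounds for $\|p\|$, $\|Fp\|$ and $\mathcal J$.

Let $y(\varepsilon,t)$ be the unique element of $VI(C_t,F+\varepsilon I)$.

**Lemma 4.1** *Procedure $\mathsf R(\varepsilon,t,\eta)$ terminates. Its output satisfies $z\in C_t$ and $\|z-y(\varepsilon,t)\|\le\eta$.*

*Proof* Let $q\in C_t$. If $c(u_m)>t$, then $\langle e_m,u_m-q\rangle\ge a_m\ge0$. Treating the cases $a_m\ge\theta_m$ and $a_m<\theta_m$ separately gives

$$\|u_{m+1}-q\|^2\le\|u_m-q\|^2-\theta_m\langle e_m,u_m-q\rangle+\theta_m^2. \tag{7}$$

If $c(u_m)\le t$, then $\gamma_m\|g_m\|\le\theta_m$, so

$$\|u_{m+1}-q\|^2\le\|u_m-q\|^2-2\gamma_m\langle g_m,u_m-q\rangle+\theta_m^2. \tag{8}$$

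Take $q=y:=y(\varepsilon,t)$. When $u_m\in C_t$, strong monotonicity and the VI for $y$ give $\langle g_m,u_m-y\rangle\ge\varepsilon\|u_m-y\|^2$. Summing (7) and (8), and using convexity of $\|\cdot-y\|^2$, we obtain

$$\|u_m-y\|^2\le\|y\|^2+1,\qquad2\varepsilon\Gamma\|z-y\|^2\le\|y\|^2+1. \tag{9}$$

In particular, the points $u_m$ and their averages are bounded.

Choose $r\in(0,r_0]$ with $B(p,r)\subset\{c<t\}$. If $c(u_m)>t$, then $\langle e_m,u_m-p\rangle\ge r$ by (5). If $c(u_m)\le t$, Lemma 2.3 and boundedness give a constant $b$, independent of $m$, such that
$$\langle g_m,u_m-p\rangle\ge r\max\{1,\|g_m\|\}-b.$$
Hence $\gamma_m\langle g_m,u_m-p\rangle\ge r\theta_m-b\gamma_m$. Summing (7) and (8) with $q=p$ yields

$$r\Theta_{m+1}\le\|p\|^2+1+2b\Gamma.$$

If the procedure ran forever, $\Gamma$ would tend to infinity while $z$ stayed bounded. So the stopping rule is eventually met.

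The output is an average of points of $C_t$, so it lies in $C_t$. At termination $\varepsilon\Gamma\ge2$. Since $\|y\|^2\le2\|z\|^2+2\|z-y\|^2$, (9) gives

$$\varepsilon\Gamma\|z-y\|^2\le(2\varepsilon\Gamma-2)\|z-y\|^2\le1+2\|z\|^2\le\varepsilon\Gamma\eta^2.\qquad\square$$

**Lemma 4.2** *Let $f\in\{c,c_1,\dots,c_k\}$ and $D=\{f\le0\}$.*

(i) *If $\mathsf T(f,z,\rho,N)$ fails with value $\lambda$, then $\|z-q\|>\rho$ for every $q\in C_\lambda$.*

(ii) *If $\mathsf T(f,z,\rho,N)$ is passed for every $N$, then $d(z,D)\le3\rho$.*

(iii) *Suppose that $B(s,r)\subset D$, $6\rho\le r$ and $\Theta_N>6\|z-s\|/r$. If $\mathsf T(f,z,\rho,N)$ is passed, then $d(z,D)\le3\rho$.*

*Proof* Write $e_m=e_f(v_m)$. Each step satisfies

$$\|v_{m+1}-q\|^2=\|v_m-q\|^2-2\rho\theta_m\langle e_m,v_m-q\rangle+\rho^2\theta_m^2. \tag{10}$$

(i) Let the failure occur at $v_{m+1}$, and let $q\in C_\lambda$. Then $f(q)\le\lambda<f(v_l)$ for $l\le m$, so the inner products in (10) are nonnegative. Thus $\|v_{m+1}-q\|^2\le\|z-q\|^2+\rho^2$. If $\|z-q\|\le\rho$, then $\|v_{m+1}-z\|\le(1+\sqrt2)\rho<3\rho$, a contradiction.

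(ii) All the points $v_m$ lie in $B(z,3\rho)$, so we may assume that $f(v_m)>0$ for all $m$. Suppose that $\inf_mf(v_m)=t>0$. Choose a ball $B(p,r)\subset\{f<t\}$. Then (5) and (10) give $2\rho r\Theta_N\le\|z-p\|^2+\rho^2$ for all $N$, which is impossible. Hence $f(v_m)\to0$ along a subsequence. A weak cluster point of this subsequence lies in $D\cap B(z,3\rho)$.

(iii) Suppose that $d(z,D)>3\rho$. Then the test performs all $N$ steps at points outside $D$. By (5), $\langle e_m,z-s\rangle\ge r-3\rho\ge r/2$ for $m<N$. Therefore
$$3\rho\|z-s\|\ge\langle z-v_N,z-s\rangle\ge\rho\Theta_Nr/2,$$
contrary to the hypothesis. $\square$

The next lemma limits how often a regularized solution can move as the feasible set shrinks. The bound does not involve the tolerances or the functions $c_i$.

**Lemma 4.3** *Let $\varepsilon,\Delta\in(0,1]$ and $t^{(1)}\ge\dots\ge t^{(T)}>0$. Suppose that the points $y_s=y(\varepsilon,t^{(s)})$ are pairwise more than $\Delta/2$ apart. Then*

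$$\ln T\le\frac{\kappa}{\varepsilon^2\Delta}.$$

*In the Lipschitz case, $\ln T\le\kappa\Lambda(\varepsilon^{-1}+\Lambda)$, where $\Lambda=\ln\frac{2}{\varepsilon\Delta}$.*

*Proof* Let $g_s\in Fy_s+\varepsilon y_s$ satisfy the VI at $y_s$. Since $p\in C_{t^{(s)}}$, we have $\langle g_s,y_s-p\rangle\le0$. Strong monotonicity then gives $\|y_s-p\|\le\|p\|+M_0/\varepsilon$, and Lemma 2.3 gives $r_0\|g_s\|\le M_1(\|y_s-p\|+r_0)$. So there is $R=\kappa/\varepsilon\ge1$ such that

$$\|y_s-y_l\|\le R,\qquad\|g_s\|\le R\qquad\text{for all }s,l.$$

*One scale.* Let $(y,g)$ be one of the pairs $(y_s,g_s)$, and let $D>0$. Consider $m$ of the points that lie in $B(y,D)$ and are pairwise more than $D/2$ apart. Renumber them $1,\dots,m$ in their original order, and put $a_{sl}=\langle g_s,y_s-y_l\rangle$.

Let $l<s$. The sets are nested, so the VI for $y_l$ gives $a_{ls}\le0$. Strong monotonicity gives $a_{sl}+a_{ls}\ge\varepsilon D^2/4$. Hence $a_{sl}-a_{ls}\ge\varepsilon D^2/4$, and

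$$\Sigma:=\sum_{s\ne l}\frac{a_{sl}}{s-l}\ge\frac{\varepsilon D^2}{4}\sum_{h=1}^{m-1}\frac{m-h}{h}\ge\frac{\varepsilon D^2}{4}\,m(\ln m-1). \tag{11}$$

Write $a_{sl}=\langle g_s,y_s-y\rangle\cdot1-\langle g_s,y_l-y\rangle$. Applying Lemma 2.4 to each term gives $\Sigma\le2\pi mRD$. Thus

$$\ln m\le1+\frac{8\pi R}{\varepsilon D}. \tag{12}$$

In the Lipschitz case, put $L=\mathcal J+1$ and $\beta_s=\langle g,y_s-y\rangle\in[-RD,RD]$. Split the points into at most $1+R/(LD)$ classes, such that in each class $|\beta_s-\bar\beta|\le LD^2$ for some number $\bar\beta$. Within a class of $m'$ points, renumbered again, we have

$$a_{sl}=\langle g_s-g,y_s-y\rangle-\langle g_s-g,y_l-y\rangle+(\beta_s-\bar\beta)-(\beta_l-\bar\beta).$$

Since $\|g_s-g\|\le LD$, Lemma 2.4 bounds the contribution of each of the four terms to $\Sigma$ by $\pi m'LD^2$. Inequality (11) for the class gives $\ln m'\le1+16\pi L/\varepsilon$. Therefore

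$$\ln m\le1+\frac{16\pi L}{\varepsilon}+\ln\Big(1+\frac{R}{LD}\Big). \tag{13}$$

*All scales.* Let $n(D)$ be the largest number of the points $y_s$ in a ball of radius $D$ centered at one of them. Within such a ball, choose a maximal subset with pairwise distances greater than $D/2$. The balls of radius $D/2$ around this subset cover all the points of the larger ball. Hence $n(D)\le m(D)\,n(D/2)$, where $m(D)$ is the bound on $m$ from (12) or (13).

Let $J\ge0$ be the least integer with $2^J\Delta\ge R$. Since $n(\Delta/2)=1$ and $n(2^J\Delta)=T$, we get $\ln T\le\sum_{i=0}^J\ln m(2^i\Delta)$. By (12),

$$\ln T\le J+1+\frac{16\pi R}{\varepsilon\Delta}.$$

In the Lipschitz case, (13) gives

$$\ln T\le(J+1)\Big(1+\frac{16\pi L}{\varepsilon}+\ln\Big(1+\frac R\Delta\Big)\Big).$$

Both claims follow, because $R=\kappa/\varepsilon$ and $J+1\le2+\log_2(R/\Delta)\le\kappa\Lambda$. $\square$

**Lemma 4.4** *Every iteration of Algorithm 3.1 terminates. Each level $j$ is selected a finite number $\nu_j\ge1$ of times, and*

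$$\ln\nu_j\le\kappa\varepsilon_j^{-4},\qquad\ln\nu_j\le\kappa\varepsilon_j^{-1}\ln(2/\varepsilon_j)\ \text{ in the Lipschitz case}. \tag{14}$$

*Moreover, $j_n\to\infty$, and the last point $\bar z_j$ stored at level $j$ satisfies $d(\bar z_j,C)\le3\varepsilon_j^2$.*

*Proof* Fix $j$. The tolerance $t_j$ never increases. By Lemma 4.1, each candidate lies in the current set $C_{t_j}$ and within $\tau_j/4$ of $y(\varepsilon_j,t_j)$.

By Lemma 4.2(i), a candidate rejected in Step 3 is more than $\tau_j$ away from all later candidates of level $j$. The corresponding exact solutions are therefore more than $\tau_j/2$ apart. Lemma 4.3 with $\Delta=\tau_j$ shows that the loop formed by Steps 2 and 3 terminates.

In the same way, a stored point that is replaced is more than $\varepsilon_j^2$ away from all later candidates of level $j$. Since $\tau_j\le\varepsilon_j^2$, Lemma 4.3 applies with $\Delta=\varepsilon_j^2$ and gives (14).

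It follows that $j_n\to\infty$. Levels are selected for the first time in increasing order, so $\nu_j\ge1$.

If $\bar z_j$ failed $\mathsf T(c,\bar z_j,\varepsilon_j^2,N)$ for some $N$, it would fail this test for every larger length. Step 1 would then give $j_n\le j$ for all large $n$, a contradiction. Lemma 4.2(ii) now gives $d(\bar z_j,C)\le3\varepsilon_j^2$. $\square$

Because $\{x_n\}$ is not known to be bounded, we also use

$$x_n'=p+\mu_n(x_n-p),\qquad\mu_n=1/\max\{1,\|x_n-p\|\}.$$

Note that $\|x_n'-p\|=\min\{1,\|x_n-p\|\}$.

**Lemma 4.5** *Every weak cluster point of $\{x_n\}$ or $\{x_n'\}$ lies in $S$. Moreover, $x_n\to p$ along every sequence of indices tending to infinity for which*

$$\limsup\ \varepsilon_{j_n}^{-1}\langle p^*,p-x_n'\rangle\le0. \tag{15}$$

*Proof* Write $\varepsilon=\varepsilon_{j_n}$. Let $y_n=y(\varepsilon,t)$, where $t$ is the tolerance used to compute $x_n$. Then $\|x_n-y_n\|\le\varepsilon^2/4$. For $q\in C$ and $q^*\in Fq$, monotonicity and the VI for $y_n$ give

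$$\langle q^*+\varepsilon y_n,y_n-q\rangle\le0. \tag{16}$$

Since $\langle y_n,q-y_n\rangle\le\|q\|^2/4$, it follows that

$$\langle q^*,x_n-q\rangle\le\tfrac14\varepsilon\|q\|^2+\tfrac14\varepsilon^2\|q^*\|. \tag{17}$$

We also have $c(x_n)\le\tau_{j_n}$. Both this inequality and (17) hold with $p$ in place of $x_n$, and hence with $x_n'$ in place of $x_n$. Letting $n\to\infty$ and using Lemma 2.2(ii) proves the first claim.

Put $y_n'=p+\mu_n(y_n-p)$, so that $\|x_n'-y_n'\|\le\varepsilon^2/4$. The convex function $w\mapsto\langle p^*+\varepsilon w,w-p\rangle$ vanishes at $p$ and is nonpositive at $y_n$ by (16). It is therefore nonpositive at $y_n'$, which gives

$$\|y_n'-p\|^2\le\langle p,p-y_n'\rangle+\varepsilon^{-1}\langle p^*,p-x_n'\rangle+\tfrac14\varepsilon\|p^*\|. \tag{18}$$

The sequence $\{y_n'\}$ is bounded, and its weak cluster points lie in $S$. Since $p=P_S(0)$, we obtain $\limsup_n\langle p,p-y_n'\rangle\le0$. Along indices satisfying (15), inequality (18) gives $y_n'\to p$. Hence $x_n'\to p$ and $x_n\to p$ along these indices. $\square$

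To state the main theorem, let $I^\circ=\{i:\operatorname{int}C^i\ne\emptyset\}$ and define

$$V(x)=\max\big\{0,\ c(x),\ d(x,C^i)\ (i\in I^\circ)\big\},$$

$$\omega(t)=\sup\big\{\langle p^*,p-x\rangle:\|x-p\|\le1,\ V(x)\le t\big\}.$$

The function $V$ is continuous and quasiconvex, and it vanishes exactly on $C$. The algorithm does not use $I^\circ$, $V$ or $\omega$.

**Theorem 4.6** *Let Assumptions A and B hold, let $\{x_n\}$ be generated by Algorithm 3.1, and let $p$ be the minimum-norm solution. Then:*

(i) *Each level $j$ is selected $\nu_j$ times, where $\nu_j\ge1$ satisfies (14). The final stored points $\bar z_j$ converge strongly to $p$.*

(ii) *Every weak cluster point of $\{x_n\}$ is a solution, and $\liminf_n\|x_n\|=\|p\|$. Every subsequence whose norms tend to this lower limit converges strongly to $p$.*

(iii) *The whole sequence $\{x_n\}$ converges strongly to $p$ if $\omega(3\tau_j)/\varepsilon_j\to0$. It also does so if $\dim H<\infty$ and the solution is unique.*

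*Proof* By (1), for every $x\in H$,

$$\langle p^*,p-x\rangle\le\langle p^*,P_Cx-x\rangle\le\|p^*\|\,d(x,C). \tag{19}$$

(i) The first assertion is Lemma 4.4. If $x_n=\bar z_j$ is the last output of level $j$, that lemma and (19) give $\langle p^*,p-x_n'\rangle\le3\varepsilon_j^2\|p^*\|$. So (15) holds along these indices, and $\bar z_j\to p$.

(ii) Weak cluster points lie in $S$ by Lemma 4.5, so $\liminf_n\|x_n\|\ge\|p\|$. Equality follows from (i). If the norms of a subsequence tend to $\|p\|$, its weak cluster points are solutions of norm at most $\|p\|$, and hence equal $p$. Weak convergence together with convergence of the norms gives strong convergence.

(iii) For $i\in I^\circ$, fix a ball $B(s_i,r_i)\subset C^i$. For all large $j$ we have $6\tau_j\le r_i$ and $j>6(1+\|s_i\|)/r_i$. The number $N$ in Step 3 then satisfies $\Theta_N>6\|z-s_i\|/r_i$. By Lemma 4.2(iii), $d(x_n,C^i)\le3\tau_{j_n}$ for all large $n$.

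Thus $V(x_n)\le3\tau_{j_n}$ for all large $n$, and $V(x_n')\le3\tau_{j_n}$ by quasiconvexity. It follows that $\langle p^*,p-x_n'\rangle\le\omega(3\tau_{j_n})$. Under the first condition, (15) therefore holds for the whole sequence.

Under the second condition, the bounded sequence $\{x_n'\}$ has $p$ as its only cluster point. Hence $x_n'\to p$ and $x_n\to p$. $\square$

**Corollary 4.7** *Let Assumptions A and B hold. Suppose that $\tau_j/\varepsilon_j^N\to0$ for every $N$, as is the case for (6). Then $x_n\to p$ strongly in each of the following cases.*

(a) *$C$ has an interior point.*

(b) *The $c_i$ are convex, and the KKT conditions hold at $p$.*

(c) *There are $b,\alpha>0$ such that $d(x,C)\le b\,V(x)^\alpha$ on $B(p,1)$.*

(d) *$\dim H<\infty$, and for each $i$ either $c_i$ is semialgebraic or real analytic, or $C^i$ is a semialgebraic set with nonempty interior.*

*Proof* By Theorem 4.6(iii), it suffices to show that $\omega(t)=O(t^\alpha)$ for some $\alpha>0$. In case (c), this follows from (19).

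(a) Let $B(s,r)\subset C$ and $V(x)\le t$. For each $i$, write $x=x^i+\xi^i$ with $x^i\in C^i$ and $\|\xi^i\|\le t$. Then

$$\frac{rx+ts}{r+t}=\frac{rx^i+t(s+r\xi^i/t)}{r+t}\in C^i\qquad\text{for every }i.$$

Hence $d(x,C)\le t\|x-s\|/r$, and (c) holds with $\alpha=1$.

(b) Choose $p^*=-\sum_i\lambda_i\zeta_i\in Fp$, where $\zeta_i\in\partial c_i(p)$, $\lambda_i\ge0$ and $\lambda_ic_i(p)=0$. Then
$$\langle p^*,p-x\rangle\le\sum_i\lambda_ic_i(x)\le V(x)\sum_i\lambda_i.$$

(d) Put $V_i=\max\{c_i,0\}$ in the first alternative and $V_i=d(\cdot,C^i)$ in the second. Then $V_0=\max_{1\le i\le k}V_i$ is continuous and subanalytic, its zero set is $C$, and $V_0\le V$. The Łojasiewicz inequality [3, Theorem 6.4] states that a continuous subanalytic function on a compact subanalytic set is bounded by a constant times a positive power of any other such function whose zeros it shares. Applied to $d(\cdot,C)$ and $V_0$ on $B(p,1)$, it gives (c). $\square$

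**Remark 4.8**

(i) Corollary 4.7 covers every problem admitted in [24]. If $Fp=0$, then $\omega\equiv0$. Otherwise $p\in\operatorname{bd}C$, so $c(p)=0$, and (4) gives
$$0\notin\operatorname{conv}\{c_i'(p):c_i(p)=0\}=\partial c(p).$$
Thus $c$ takes a negative value, and case (a) applies.

(ii) For every problem satisfying Assumption A, weak compactness gives $\omega(t)\to0$ as $t\downarrow0$. By a diagonal argument, any countable family of problems is covered by Theorem 4.6(iii) with a single sequence $\{\tau_j\}$. Coupling conditions of this type are familiar from [18, 21]. Parts (i) and (ii) of the theorem need no such condition.

(iii) Neither $F$ nor the $c_i$ need be bounded on bounded sets. For example, the continuous convex function $\sum_{m\ge1}x_m^{2m}$ on $\ell_2$ is an admissible constraint, and its gradient is an admissible operator. Both are unbounded on $B(0,2)$.

## 5 An example and a lower bound

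**Example 5.1** Let $H=\mathbb R^2$ and $F(x)=(-x_2,x_1-1)$. Put $c_1(x)=\phi(x_2)$ and $c_2(x)=\phi(-x_2)$, where $\phi$ is continuous, nondecreasing, and positive exactly on $(0,\infty)$.

Then $C$ is the horizontal axis, and $F$ is orthogonal to $C$ at each of its points. So $S=C$ and $p=0$. Both $C^i$ are half-planes, so $V(x)\ge|x_2|=d(x,C)$. Corollary 4.7(c) gives $x_n\to0$, however flat $\phi$ is at zero.

For $\phi(\xi)=\max\{\xi,0\}^2$, the data meet all the requirements of [24] except (4). The constraint gradients vanish on $C$, so the only KKT point is $(1,0)$.

We now show that revisions cannot be avoided, and that exponentially many are needed. Let $\mathcal K$ be the class of problems in $H=\ell_2$ such that:

- $F$ is linear and skew, with $\|F\|\le1$;
- there is one convex constraint $c$, and its gradient is $1$-Lipschitz;
- $\emptyset\ne C\subset B(0,\sqrt2)$.

These problems are solvable, since $C$ is bounded. Call $z$ an *$\varepsilon$-solution* if $d(z,C)\le\varepsilon$ and $\langle Fq,z-q\rangle\le\varepsilon$ for all $q\in C$.

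A *deterministic local method* may know $F$ completely. In round $n$ it chooses a point $q_n$, learns the germ of $c$ at $q_n$, and gives an answer in $H$. Its choices and answers depend only on $F$ and on the germs learned so far. It can be run on any smooth convex $c$ with $C\neq\emptyset$.

**Theorem 5.2** *Let $0<\varepsilon<1/2$. Suppose that, on every problem in $\mathcal K$, all but finitely many answers of a deterministic local method are $\varepsilon$-solutions. Then on some problem in $\mathcal K$ the method gives at least $2^{1/(2\varepsilon)-1}$ different answers.*

*Proof* Let $m$ be the largest integer less than $1/(2\varepsilon)$, and put $T=2^m\ge2^{1/(2\varepsilon)-1}$.

*The operator and the sets.* Choose an orthonormal family consisting of a vector $b$ and vectors $e_w$, where $w$ runs over the binary words of lengths $1,\dots,m$. For each word $w$ of length less than $m$, including the empty word, set
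$$Fe_{w0}=e_{w1},\qquad Fe_{w1}=-e_{w0}.$$
Let $F$ vanish on the orthogonal complement of the vectors $e_w$.

Number the words of length $m$ lexicographically by $s=1,\dots,T$. Let $a_s$ be $m^{-1/2}$ times the sum of the $e_w$ over the nonempty prefixes $w$ of the $s$th word. Only the first position at which two words differ contributes to $\langle Fa_s,a_l\rangle$. Therefore

$$\|a_s\|=\|Fa_s\|=1,\qquad\langle Fa_s,a_l\rangle=1/m\quad(s<l).$$

Put $D_s=\operatorname{conv}\{a_l:l\ge s\}$, and let $\sigma\in(0,1)$. An $\varepsilon$-solution $z$ for the feasible set $\sigma b+D_s$ satisfies $\langle Fa_s,z\rangle\le\varepsilon$, as we see by taking $q=\sigma b+a_s$. An $\varepsilon$-solution for $\sigma b+D_l$ with $l>s$ satisfies $\langle Fa_s,z\rangle\ge1/m-\varepsilon>\varepsilon$. Hence no point is an $\varepsilon$-solution for two of these sets.

*The constraint functions.* Put $\sigma_i=2^{-i}\lfloor2^i\sigma\rfloor$ and

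$$h_\sigma(\xi)=\sup_{i\ge0}\,2^{-i}\big(|\xi-\sigma_i|-2^{1-i}\big).$$

With $\delta=2^{-i}$, the $i$th term lies between $\delta(|\xi-\sigma|-3\delta)$ and $\delta(|\xi-\sigma|-\delta)$. So $h_\sigma$ is convex, vanishes only at $\sigma$, and satisfies $0\le h_\sigma(\xi)\le(\xi-\sigma)^2/4$.

Call the maximum of $0$ and finitely many initial terms a *truncation*. As $\sigma$ varies, there are only countably many truncations. The terms tend to zero locally uniformly, so near any finite set of points different from $\sigma$, the function $h_\sigma$ coincides with one of its truncations.

Write $y=y_0b+\hat y$ with $\hat y\perp b$. Let $h$ be some $h_\sigma$ or a truncation, and let $\alpha=(\alpha_1,\dots,\alpha_s)$, with $1\le s\le T$, be a list of positive rationals. Define

$$g_{h,\alpha}(y)=\max\big\{h(y_0),\ \alpha_1d(\hat y,D_1),\dots,\alpha_sd(\hat y,D_s)\big\},$$

$$c_{h,\alpha}(x)=\min_y\big\{g_{h,\alpha}(y)+\tfrac12\|x-y\|^2\big\}.$$

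The Moreau envelope $c_{h,\alpha}$ is convex and nonnegative, has a $1$-Lipschitz gradient, and has the same zero set as $g_{h,\alpha}$ [1]. For $h=h_\sigma$, we obtain a problem in $\mathcal K$ with $C=\sigma b+D_s$.

Let $y(x)$ be the minimizer in the definition of $c_{h,\alpha}(x)$. We use two facts.

- (F1) If another function of the form $g_{h',\alpha'}$ agrees with $g_{h,\alpha}$ near $y(x)$, then the two envelopes agree near $x$. Indeed, $y(\cdot)$ is continuous, and local minimizers of convex functions are global.
- (F2) If $h=h_\sigma$ and $x_0\ne\sigma$, then $y(x)_0\ne\sigma$. Otherwise, move $y(x)_0$ from $\sigma$ toward $x_0$ by a small $\delta>0$. This raises $g_{h,\alpha}$ by at most $\delta^2/4$ and lowers the quadratic term by $\delta|x_0-\sigma|-\delta^2/2$, contradicting minimality.

*Choice of $\sigma$.* Run the method on each of the countably many functions $c_{h,\alpha}$ in which $h$ is a truncation. Choose $\sigma\in(0,1)$ different from the $b$-coordinates of all the resulting queries.

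Then, for every $\alpha$, no query made on $c_{h_\sigma,\alpha}$ has $b$-coordinate $\sigma$. To see this, suppose that $q_{n+1}$ is the first such query. By (F1) and (F2), the germs at $q_1,\dots,q_n$ are those of $c_{h,\alpha}$ for a suitable truncation $h$. So $q_{n+1}$ is also a query made on $c_{h,\alpha}$, contrary to the choice of $\sigma$.

*Forcing the revisions.* Start with $\alpha_1=1$ and $n_0=0$. Given $\alpha=(\alpha_1,\dots,\alpha_s)$, choose a round $n_s>n_{s-1}$ in which the answer on $c_{h_\sigma,\alpha}$ is an $\varepsilon$-solution.

By (F2), $g_{h_\sigma,\alpha}$ is positive at $y(q_1),\dots,y(q_{n_s})$. If $s<T$, appending a sufficiently small rational $\alpha_{s+1}>0$ therefore leaves this function unchanged near those points. By (F1), the first $n_s$ rounds are unchanged.

On the problem obtained for $s=T$, the answer in round $n_s$ is thus an $\varepsilon$-solution for $\sigma b+D_s$, for every $s=1,\dots,T$. These $T$ answers are pairwise different. $\square$

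**Remark 5.3** Fix a level with $\varepsilon_j\le1/3$. Run Algorithm 3.1 with normalized gradients as normals and $a_m=0$, and take the point stored at that level as the answer (zero before any point is stored). This is a deterministic local method.

On $\mathcal K$, its final answer is an $\varepsilon_j$-solution, by Lemma 4.4 and (17). By (14), it gives at most $\exp(\kappa\varepsilon_j^{-1}\ln(2/\varepsilon_j))$ different answers, where $\kappa$ is now an absolute constant. Theorem 5.2 shows that this is optimal up to the logarithm in the exponent.

## 6 Conclusion

Strong convergence to the minimum-norm solution requires neither the boundary condition (4) nor the smoothness assumptions of [24]. For an everywhere defined maximal monotone operator and continuous quasiconvex constraints, solvability alone gives strong convergence once each entry has been revised finitely often. An interior point, a multiplier at the minimum-norm solution, or a Hölder error bound gives strong convergence of all outputs. For Lipschitz operators, the number of revisions is optimal among deterministic local methods, up to a logarithm in the exponent.

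These results have limits. We do not claim convergence of the whole output sequence outside the cases of Theorem 4.6(iii). Unlike (3), the method has inner loops, and we have bounded the number of revisions rather than the running time. The logarithmic gap between (14) and Theorem 5.2 is not closed here.
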